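\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{model}{Model}
\newcommand{\Esp}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\Ct}{\widetilde{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{Large counts can erase the dependence between years in the variational fit of the ZI-PLN-PCA model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zero-inflated Poisson log-normal model with low-rank covariance (ZI-PLN-PCA) imputes a missing count from the other years of the same site. It is fitted with a variational approximation that makes the latent axes independent. We ask how much of the dependence between years this fit retains. We study the global maximizer of the variational bound over a compact parameter set, with a fixed number of years and of covariates, when the number of sites and the scale $N$ of the counts both grow.

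Missing years and structural zeros induce a sparsity penalty of order $\log N$ on the loadings. When the latent dimension is chosen by BIC and the true covariance is nonsingular on the years visited at each site, the fit collapses: it assigns one axis to each year. Regression coefficients and variances are then recovered, but the covariances shrink like $1/N$, with an explicit constant, and the imputations ignore the counts of their own site. For generic low-rank loadings and exchangeable patterns that include complete records, we find the sharp threshold for collapse. It compares the mean number of positive counts per site with the true rank times an explicit factor. Unrestricted variational variance matrices restore consistency, provided $\log N$ is negligible compared with the number of sites.
\end{abstract}

\section{Introduction}

\paragraph{Context.}
\citet{Bricout} model the counts of a rare waterbird in $n$ sites over $p$ years with the ZI-PLN-PCA model. Each site carries a standard Gaussian vector $W_i$, which acts on its log-abundances through a $p\times q$ loading matrix $C$. The off-diagonal entries of $\Sigma=CC^\top$ transfer information from the visited years to the missing ones. These authors prove that $\Sigma$ is identifiable from an incomplete table. They estimate it by maximizing an evidence lower bound (ELBO) in which the conditional distribution of $W_i$ is replaced by a Gaussian with a \emph{diagonal} variance matrix, and they leave the consistency of this estimator open.

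The diagonal constraint looks harmless: $C$ is defined up to a rotation, and a rotation can diagonalize a variance matrix. In a scarce survey, however, each site has positive counts in its own set of years, and calls for its own rotation. What does the fit do to $C$ in order to satisfy all the sites at once, and how much dependence between years is left? We answer this question for large counts. This is the regime where a Gaussian approximation should be at its best, and it is natural for gregarious species. In the North African data of \citet{Bricout}, $13\%$ of the cells hold a positive count, and the reported summaries imply that these counts average about $380$.

\paragraph{Related works.}
The Poisson log-normal model is due to \citet{AH}, its low-rank version with diagonal variational variances to \citet{CMR}, and a zero-inflated version to \citet{BCGM}. Gaussian variational estimators are consistent in Poisson mixed models when the information on each random effect grows \citep{HOW,HPWW,XRK}. With bounded information, they are $M$-estimators whose limit may differ from the truth \citep{WM}. \citet{SR} avoid the approximation by using composite likelihoods.

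\citet{TS} pointed out that variational learning favors the parameters at which the bound is tight. For Gaussian principal component analysis (PCA) with complete data, the diagonal constraint costs nothing \citep{Lucas}; factorized approximations for incomplete data are discussed by \citet{IR}. The works closest to ours concern variational autoencoders with small noise. \citet{DW} show that each active latent dimension contributes to the objective a term proportional to the logarithm of the noise level. Following \citet{Rolinek}, \citet{Reizinger} show that, for an invertible decoder, the diagonal constraint adds to the log-likelihood a penalty with a finite limit. This penalty is the defect in Hadamard's inequality, and it favors orthogonal columns. We use both ideas. With incomplete observations the Hadamard defect diverges, so that it dominates the likelihood and dictates the zero pattern of the loadings. We are not aware of an earlier analysis of this effect.

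\paragraph{Our contribution.}
We show that, to first order, the ELBO minimizes the expected number of latent axes that load on the positive counts of a site (Proposition~\ref{prop:sparse}). As a consequence, a generic $\Sigma$ of rank at least two is not recovered, whatever the latent dimension (Proposition~\ref{prop:incons}).

Our main results describe what is obtained instead. Proposition~\ref{prop:phase} gives conditions under which the fit uses one axis per year, with a sharp threshold for generic loadings and exchangeable patterns that include complete records. In that case, Proposition~\ref{prop:limit} gives the exact first-order behavior of the estimated covariances and of the imputations. Without zero inflation, a full-rank fit turns out to satisfy the conditional independences that \citet{AP} associate with a missing data pattern (Proposition~\ref{prop:lattice}). Finally, the diagonal constraint is the only cause of the problem: without it, the estimator is consistent when $\log N=o(n)$ (Proposition~\ref{prop:full}).

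\paragraph{Paper outline.}
Section~\ref{sec:model} sets up the model and rewrites the ELBO. Section~\ref{sec:diag} treats diagonal variational variances and Section~\ref{sec:full} unrestricted ones. Section~\ref{sec:disc} discusses the scope of the results. Two proofs are deferred to the appendix.

\section{ZI-PLN-PCA model with large counts}\label{sec:model}

\subsection{Data and notations}

The $n$ sites are independent and identically distributed, and we omit the site index. A site has covariates $x=(x_1,\dots,x_p)$ and a set of visited years $\Ocal\subset[p]=\{1,\dots,p\}$. We observe $x$, $\Ocal$ and $Y^O=(Y_j)_{j\in\Ocal}$. A bar denotes the average over the sites, $C_j$ is the $j$-th row of $C$, $C_T$ gathers the rows in $T$, and $C_{\cdot k}$ is the $k$-th column. Matrix norms are Frobenius norms, and $c$ denotes positive constants that depend neither on $n$ nor on $N$.

\begin{model}[ZI-PLN-PCA with scale $N$]\label{mod}
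Let $C^*$ be a $p\times r$ matrix of rank $r\ge1$. Given $(x,\Ocal)$, draw independently $W\sim\Ncal(0,I_r)$ and $U_j\sim\mathcal B(\pi^*_j)$, where $\logit\pi^*_j=x_j^\top\gamma^*$. Set $Z=C^*W$. Given these variables, the counts are independent, with
\[
Y_j\sim\mathcal P(U_j\lambda_j),\qquad \lambda_j=N\exp(x_j^\top\beta^*+Z_j).
\]
\end{model}

This is the model of \citet{Bricout} with a known offset $\log N$, which amounts to a large intercept. We write $\Sigma^*=C^*C^{*\top}=(\sigma^*_{jk})$, and $\Lcal$ for the column space of $C^*$.

\paragraph{Assumptions.} The following hold throughout.
\begin{description}
\item[{[A1]}] $\Pr(j,k\in\Ocal)>0$ for all years $j,k$.
\item[{[A2]}] The covariates are bounded and $\Esp\sum_{j\in\Ocal}x_jx_j^\top$ is nonsingular.
\item[{[A3]}] With latent dimension $q\le p$, the parameter $\theta=(\beta,\gamma,C)$ ranges over $\Theta_q=\{\|\beta\|,\|\gamma\|,\|C\|\le K\}$, where $K$ exceeds the norms of $\beta^*$, $\gamma^*$ and $C^*$.
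\end{description}
Apart from boundedness, [A1] and [A2] are the identifiability conditions of \citet{Bricout}.

Limits are taken as $n\to\infty$ and $N\to\infty$, everything else being fixed. No relation between $n$ and $N$ is imposed before Section~\ref{sec:full}. We write w.h.p.\ for ``with probability tending to one''. An event that holds w.h.p.\ thus has probability at least $1-\varepsilon$ for all $n,N\ge N_0(\varepsilon)$, which covers the case of a large fixed $N$.

\paragraph{Active years.}
The \emph{active} years of a site are $V=\{j\in\Ocal:U_j=1\}$. The set $V$ is independent of $Z$, and its distribution depends neither on $N$ nor on $C^*$. We call $T$ \emph{possible} if $\Pr(V=T)>0$. Since $0<\pi_j^*<1$, the possible sets are the subsets of the visit patterns that have positive probability. By [A1], they include all singletons and all pairs.

\subsection{Lower bound of the likelihood}

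Let $P=\{j\in\Ocal:Y_j>0\}\subset V$. The variational distribution of a site is the product of Bernoulli distributions $\mathcal B(\xi_j)$, $j\in\Ocal$, and of $\Ncal(m,S)$ on $\mathbb R^q$. The ELBO is finite only if $\xi_j=1$ on $P$, which we assume. Put $\logit\pi_j=x_j^\top\gamma$ and
\begin{gather*}
v_j=C_j^\top SC_j,\qquad A_j=N\exp(x_j^\top\beta+C_j^\top m+v_j/2),\\
G=-\sum_{j\in P}\log\pi_j+\sum_{j\in\Ocal\setminus P}\Big\{\xi_jA_j+\mathrm{KL}\big[\mathcal B(\xi_j)\,\|\,\mathcal B(\pi_j)\big]\Big\}\ \ge0 .
\end{gather*}
With all constants included, the site contributes to the ELBO the amount
\[
J=\sum_{j\in P}\Big\{Y_j\Big(\log A_j-\frac{v_j}2\Big)-A_j-\log Y_j!\Big\}-G-\frac12\big(\|m\|^2+\tr S-\log\det S-q\big).
\]
It is convenient to minimize $\Delta=\sum_{j\in P}(Y_j\log Y_j-Y_j-\log Y_j!)-J$ instead. Define
\[
\phi(t)=e^t-1-t\ge0,\qquad t_j=\log(A_j/Y_j)\quad(j\in P),\qquad H=I_q+\sum_{j\in P}Y_jC_jC_j^\top .
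\]
Substituting $A_j=Y_je^{t_j}$ gives the exact identity
\begin{equation}\label{eq:full}
\Delta=\tfrac12\big\{\tr(HS)-\log\det S-q\big\}+\tfrac12\|m\|^2+\sum_{j\in P}Y_j\phi(t_j)+G .
\end{equation}
When $S=\diag(s_1,\dots,s_q)$, it reads
\begin{equation}\label{eq:diag}
\Delta=\frac12\sum_k\log H_{kk}+B+G,\qquad
B=\frac12\|m\|^2+\sum_{j\in P}Y_j\phi(t_j)+\frac12\sum_k\phi\big(\log(H_{kk}s_k)\big),
\end{equation}
where every term is nonnegative.

These two formulas display the mechanism. With $S=H^{-1}$, the first term of \eqref{eq:full} is $\frac12\log\det H$, which is about $\frac12\log N$ times the \emph{rank} of $C_P$. The first term of \eqref{eq:diag} is about $\frac12\log N$ times the \emph{number of nonzero columns} of $C_P$. The remaining terms are controlled by the next lemma, proved in Appendix~\ref{app:poisson}.

\begin{lemma}\label{lem:poisson}
We have $\Pr(P\ne V)\to0$ and $\Esp\sum_{j\in P}\log^2(Y_j/\lambda_j)=O(1/N)$. If $A_j=\lambda_je^{v_j/2}$ with $0\le v_j\le p/Y_j$ for $j\in P$, then $\sum_{j\in P}Y_j\phi(t_j)$ is bounded in $L^2$, uniformly in $N\ge1$.
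\end{lemma}

\paragraph{Estimators.}
For a given $q$, the estimator $\widehat\theta=(\widehat\beta,\widehat\gamma,\Ch)$ and the variational parameters jointly minimize $\overline\Delta$. A minimizer exists by compactness and coercivity in $(m,S)$. We set $\widehat\Sigma=\Ch\Ch^\top$. Alternatively, $q\in[p]$ is chosen by the BIC of \citet{Bricout}, that is, by maximizing the optimal ELBO minus $\frac12pq\log n$. In that case we pad $\Ch$ with zero columns and set $q=p$ in all statements. The resulting estimator minimizes $\overline\Delta$ over $\Theta_p$ up to $O(\log n/n)$. A missing count is imputed by the conditional prediction $\widetilde Y_j=\widehat\pi_jA_j$, evaluated at the optimum.

\section{Inference with diagonal variational variances}\label{sec:diag}

In this section $S$ is diagonal. Let $\tau=1/\log N$, and let $\Ct$ be the matrix $\Ch$ in which the entries of absolute value at most $\tau$ are replaced by zero. Thus $\widehat\Sigma=\Ct\Ct^\top+O(\tau)$.

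\subsection{Sparsity of the loadings}

Define the \emph{weight} of a set of years and of a loading matrix by
\[
w(T)=\Pr(V\cap T\ne\varnothing),\qquad w(C)=\sum_kw(\supp C_{\cdot k}).
\]
So $w(C)$ is the expected number of axes that load on the active years of a site. Since singletons are possible, $w(T)$ increases strictly with $T$. For $q\ge r$, let $\kappa_q$ be the smallest weight of a $p\times q$ matrix whose column space contains $\Lcal$. We call the minimizers \emph{sparsest}. They depend on $\Sigma^*$ only through $\Lcal$.

\begin{proposition}[The ELBO selects sparsest loadings]\label{prop:sparse}
Let $q\ge r$ be fixed, or let $q$ be chosen by BIC.
\begin{enumerate}
\item[(i)] W.h.p., $w(\Ct)\le\kappa_q$.
\item[(ii)] For every possible $T$, $\min_R\|\Ct_TR-C^*_T\|\to0$ in probability, where $R$ ranges over the $q\times r$ matrices.
\item[(iii)] If $[p]$ is possible then, for Lebesgue-almost every $C^*$, the matrix $\Ct$ has w.h.p.\ the same zero pattern as a sparsest matrix.
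\end{enumerate}
\end{proposition}

\begin{proof}
\emph{A trial point.} Take a sparsest $C$, scaled so that $\|C\|\le K$, and write $C^*=CR$. Evaluate \eqref{eq:diag} at $(\beta^*,\gamma^*,C)$, with $m=RW$, $s_k=1/H_{kk}$, and $\xi_j=0$ outside $P$. For $j\in P$ we have $A_j=\lambda_je^{v_j/2}$ and $v_j=\sum_kC_{jk}^2/H_{kk}\le q/Y_j$. By Lemma~\ref{lem:poisson}, $\Esp(B+G)\le c$. Moreover,
\[
\log H_{kk}\le\One\{V\cap\supp C_{\cdot k}\ne\varnothing\}\log N+\log\Big(1+K^2\sum_jY_j/N\Big),
\]
and the last term has bounded expectation. Hence, at the estimator,
\begin{equation}\label{eq:upper}
\overline\Delta\le\tfrac12\big(\kappa_q+o_P(1)\big)\log N .
\end{equation}
From now on, all quantities are evaluated at the estimator.

\emph{Good sites.} Call a site \emph{good} if $P=V$, if $Y_j\ge\tau N$ and $|\log(Y_j/\lambda_j)|\le\tau$ for all $j\in V$, and if $B\le\tau^{-3/2}$. The proportion of good sites tends to one in probability. For the conditions on the counts, this follows from Lemma~\ref{lem:poisson}, since the distribution of $\lambda_j/N$ is fixed. For the last condition, it follows from Markov's inequality, since $\overline B=O_P(1/\tau)$ by \eqref{eq:upper}.

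Using $\phi(\log u)\ge u/2-1$, we obtain at a good site
\begin{equation}\label{eq:good1}
\|m\|^2\le2\tau^{-3/2},\qquad \sum_kH_{kk}s_k\le4\tau^{-3/2}+2q .
\end{equation}
For $j\in V$ we have $Y_jv_j\le\sum_kH_{kk}s_k$ and $Y_j\phi(t_j)\le\tau^{-3/2}$, so $v_j\to0$ and $t_j\to0$. Set $\zeta_j(\beta)=Z_j+x_j^\top(\beta^*-\beta)$. Then $t_j=\log(\lambda_j/Y_j)+\Ch_j^\top m+v_j/2-\zeta_j(\widehat\beta)$. Since $\tau\|m\|\to0$, it follows that
\begin{equation}\label{eq:good2}
\Ct_j^\top m=\zeta_j(\widehat\beta)+o(1)\qquad(j\in V),
\end{equation}
with a deterministic bound on the error that is common to all good sites.

\emph{Proof of (i).} At a good site, $H_{kk}\ge\tau^3N$ whenever $V$ meets the support of $\Ct_{\cdot k}$. There are finitely many supports, so \eqref{eq:diag} and the law of large numbers give $\overline\Delta\ge\frac12(w(\Ct)-o_P(1))\log N$. As $w$ takes finitely many values, comparison with \eqref{eq:upper} proves (i).

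\emph{Proof of (ii).} Fix $a>0$, and let $(b_l)_{l\le r}$ be the canonical basis of $\mathbb R^r$. The event $\{V=T,\ \|W-ab_l\|\le1\}$ has a fixed positive probability, so w.h.p.\ it occurs at some good site. Take the vector $m/a$ of that site as the $l$-th column of $R$. The terms $x_j^\top(\beta^*-\widehat\beta)$ are bounded, so \eqref{eq:good2} gives $\|\Ct_TR-C_T^*\|\le c/a$, with $c$ independent of $a$. As $a$ is arbitrary, (ii) follows.

\emph{Proof of (iii).} For a pattern $E\subset[p]\times[q]$, let $\mathcal A_E$ be the set of products $CR$ with $C$ vanishing outside $E$. This set is semialgebraic, so $\mathrm{cl}(\mathcal A_E)\setminus\mathcal A_E$ has smaller dimension than $\mathcal A_E$ \citep[Proposition 2.8.13]{BCR}. It is therefore a null subset of $\mathbb R^{p\times r}$. Take $C^*$ outside these finitely many null sets. Then each $\mathcal A_E$ either contains $C^*$ or lies at a positive distance from it. By (ii) with $T=[p]$, the support $E$ of $\Ct$ is w.h.p.\ of the first kind. So some $C$ supported in $E$ has a column space containing $\Lcal$, and $\kappa_q\le w(C)\le w(\Ct)\le\kappa_q$. This $C$ is sparsest, and its support is $E$ because $w$ is strictly increasing.
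\end{proof}

Sparsest matrices have many zeros. The exchange argument below is classical for sparse bases \citep{CP}.

\begin{lemma}\label{lem:basis}
The nonzero columns of a sparsest matrix are linearly independent, and each of them has at least $r-1$ zero entries.
\end{lemma}

\begin{proof}
A nonzero column lying in the span of the others could be replaced by zero, which would lower the weight. Next, suppose that a nonzero column $u$ has at most $r-2$ zeros. The column space has dimension at least $r$, so it contains a vector $u'$, not proportional to $u$, that vanishes wherever $u$ does. On the support of $u$, the ratios $u'_j/u_j$ take two distinct values $a$ and $b$. Both $u'-au$ and $u'-bu$ have supports strictly contained in that of $u$. Their difference is a nonzero multiple of $u$, so one of them lies outside the span of the other columns. Substituting it for $u$ preserves the column space and lowers the weight, a contradiction.
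\end{proof}

\begin{proposition}[No latent dimension recovers a generic $\Sigma^*$]\label{prop:incons}
Assume that $r\ge2$ and that no $(r-1)\times(r-1)$ minor of $\Sigma^*$ vanishes. There is $\delta>0$ such that $\|\widehat\Sigma-\Sigma^*\|\ge\delta$ w.h.p., for every fixed $q$ and for $q$ chosen by BIC.
\end{proposition}

\begin{proof}
The claim is clear for $q<r$. For $q\ge r$, Proposition~\ref{prop:sparse}(i) places $\widehat\Sigma$ w.h.p.\ within $O(\tau)$ of the compact set $\{CC^\top:\|C\|\le K,\ w(C)\le\kappa_q\}$. Suppose that $\Sigma^*=CC^\top$ belongs to this set. Then $C$ has column space $\Lcal$ and is sparsest. By Lemma~\ref{lem:basis}, it has $r$ columns once the zero ones are deleted. The first vanishes on a set $T$ of $r-1$ rows, and the second on a set $T'$ of $r-1$ rows. Let $C^{(k)}$ be $C$ without its $k$-th column. The Cauchy--Binet formula gives
\[
\det\Sigma^*_{TT'}=\sum_{k=1}^r\det C^{(k)}_T\,\det C^{(k)}_{T'} .
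\]
The first factor vanishes unless $k=1$, and the second unless $k=2$. The minor is thus zero, a contradiction.
\end{proof}

\paragraph{Site effects.}
The proofs of Propositions~\ref{prop:sparse}(i) and~\ref{prop:incons} use a single property of the fitted linear predictors: the true ones are among the candidates. Both results therefore remain true when the fit also includes one bounded free effect per site, in either part of the model.

\subsection{Selection of the latent dimension}

We say that the fit \emph{collapses} if, w.h.p., $\Ct$ is a nonsingular $p\times p$ diagonal matrix up to the order of its columns. Each year then has its own axis, and BIC, if it is used, selects the dimension $p$.

\begin{proposition}[Collapse and its threshold]\label{prop:phase}
Let $q=p$, or let $q$ be chosen by BIC.
\begin{enumerate}
\item[(a)] If $\Sigma^*_{TT}$ is nonsingular for every possible $T$, the fit collapses.
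\item[(b)] Assume that $r<p$, that $[p]$ is possible, and that the distribution of $V$ is invariant under permutations of the years. Let $\omega(l)$ be the weight of a set of $l$ years. For almost every $C^*$, the fit collapses if
\begin{equation}\label{eq:threshold}
\Esp|V|<r\,\omega(p-r+1).
\end{equation}
If the opposite strict inequality holds, $\Ct$ has w.h.p.\ exactly $r$ nonzero columns, each with exactly $r-1$ zeros, and its column space converges to $\Lcal$ in probability.
\end{enumerate}
\end{proposition}

Part (a) applies to every nonsingular $\Sigma^*$, however strong its correlations, and even if no year is missing. For generic $C^*$, it also applies when no site is visited more than $r$ times. In part (b), $\omega(p-r+1)$ is close to one if most sites are active at least once in $p-r+1$ given years. The latent space is then recovered roughly when a site has, on average, more positive counts than there are true axes.

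\begin{proof}
(a) Let $h(T)$ be the number of nonzero columns of $\Ct_T$. For possible $T$, the matrix $C_T^*$ has rank $|T|$. By Proposition~\ref{prop:sparse}(ii), so has $\Ct_T$ w.h.p., and hence $h(T)\ge|T|$. On the other hand, w.h.p.,
\[
\sum_T\Pr(V=T)\,h(T)=w(\Ct)\le\kappa_p\le w(I_p)=\sum_T\Pr(V=T)\,|T| .
\]
Therefore
\begin{equation}\label{eq:tight}
h(T)=|T|\quad\text{for every possible }T .
\end{equation}
For singletons, this says that each row of $\Ct$ has exactly one nonzero entry. For pairs, it says that these entries lie in different columns.

(b) By Proposition~\ref{prop:sparse}(iii), we must determine the sparsest matrices. Let $C$ be one of them, and let its nonzero columns have supports of sizes $l_1,\dots,l_\nu$. By Lemma~\ref{lem:basis}, $1\le l_k\le l^*:=p-r+1$.

After rescaling, each of these columns has one entry equal to one. The products $CR$ are then polynomial functions of $\sum_k(l_k-1)+\nu r$ parameters, so they form a null set if this number is less than $pr$. There are finitely many supports. Thus, for almost every $C^*$,
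\begin{equation}\label{eq:count}
\sum_{k=1}^\nu(l_k-1+r)\ge pr .
\end{equation}

The increment $\omega(l+1)-\omega(l)=\Pr(p\in V,\ V\cap[l]=\varnothing)$ is nonincreasing in $l$, so $\omega$ is concave. Let $\alpha=\min\{\omega(1)/r,\ \omega(l^*)/p\}$. Since $\Esp|V|=p\,\omega(1)$, these two ratios differ under either strict inequality. The concave function $l\mapsto\omega(l)-\alpha(l-1+r)$ is thus zero at one end of $\{1,\dots,l^*\}$ and positive at the other, hence positive in between. With \eqref{eq:count}, we get
\[
w(C)=\sum_k\omega(l_k)\ \ge\ \alpha\sum_k(l_k-1+r)\ \ge\ \alpha pr=\min\{\Esp|V|,\ r\,\omega(l^*)\}.
\]
The identity matrix has weight $\Esp|V|$, and a reduced echelon basis of $\Lcal$ has weight at most $r\omega(l^*)$. Both inequalities above are therefore equalities.

Under \eqref{eq:threshold}, this forces $l_k=1$ for all $k$, and $\nu=p$. The columns being independent, $C$ is diagonal up to their order. Under the opposite inequality, it forces $l_k=l^*$ for all $k$, and $\nu=r$. In the latter case, Proposition~\ref{prop:sparse}(ii) provides matrices $R$ with $\Ct R\to C^*$. Then $\Ct R$ has rank $r$ w.h.p., so it has the same column space as $\Ct$, and this space converges to $\Lcal$.
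\end{proof}

\paragraph{Illustration.}
Suppose that the years are active independently with probability $\rho$. Condition \eqref{eq:threshold} becomes $p\rho<r\{1-(1-\rho)^{p-r+1}\}$. Take $p=34$ and $\rho=0.13$, to mimic the North African survey of 1990--2023. The left-hand side is $4.42$. The right-hand side is $3.95$ for $r=4$ and $4.92$ for $r=5$. For generic loadings, the latent space is recovered when $r\le4$, and the fit collapses for every $r\ge5$.

\subsection{Estimated covariance and imputation}

For $j\ne k$, define
\[
a_{jk}=\Esp\big[\exp(x_j^\top\beta^*+\sigma^*_{jj}/2)\,\One\{j\in V,\ k\notin V\}\big]>0 .
\]
Thus $Na_{jk}$ is the expected contribution of a site to the total count of year $j$ over the sites that are not active in year $k$.

\begin{proposition}[Limit of a collapsed fit]\label{prop:limit}
Assume that the fit collapses and that all $\sigma_{jj}^*$ are positive. Then, in probability, $\widehat\beta\to\beta^*$, $\widehat\gamma\to\gamma^*$, $\widehat\sigma_{jj}\to\sigma^*_{jj}$ and, for $j\ne k$,
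\begin{equation}\label{eq:rate}
N\,\widehat\sigma_{jk}\ \longrightarrow\ \sigma^*_{jk}\;\Pr(j,k\in V)\left(\frac1{\sigma^*_{jj}\,a_{jk}}+\frac1{\sigma^*_{kk}\,a_{kj}}\right).
\end{equation}
Moreover, for every $\varepsilon>0$, the proportion of sites having a missing year $j$ such that $|\widetilde Y_j/\Esp(Y_j\mid x)-1|>\varepsilon$ tends to zero in probability.
\end{proposition}

All the parameters that describe a single year are thus recovered. But doubling the counts asymptotically halves the fitted correlations, and the conditional imputation reduces to the marginal mean.

\begin{proof}
Permuting the columns of $\Ch$ and changing their signs does not affect the optimal ELBO. We may thus assume that $\Ct=\diag(d)$ with $d_j>\tau$. The estimator is then an exact minimizer over $\Theta_p$, including when BIC is used. Let $d_j^*=(\sigma^*_{jj})^{1/2}$, $D=\Delta-\frac12\sum_{j\in P}\log Y_j$, and
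\[
f(\beta,\gamma,d)=\sum_{j\in V}\Big\{\log d_j+\frac{\zeta_j(\beta)^2}{2d_j^2}-\log\pi_j\Big\}-\sum_{j\in\Ocal\setminus V}\log(1-\pi_j),\qquad F=\Esp f .
\]
Up to a constant, $F$ is a sum of Gaussian and Bernoulli cross-entropies. By [A1] and [A2], its unique minimizer is $(\beta^*,\gamma^*,d^*)$. Let $F^*$ be its minimum.

\emph{Upper bound.} Take the trial parameter $(\beta^*,\gamma^*,\diag(d^*))$, whose loading matrix has norm $\|C^*\|<K$. Choose $s_j=1/H_{jj}$, and $\xi_j=m_j=0$ outside $P$. For $j\in P$, choose $m_j$ so that $t_j=0$, that is, $d_j^*m_j=Z_j+\log(Y_j/\lambda_j)-v_j/2$, where $v_j\le1/Y_j$. At this point,
\[
D=\frac12\sum_{j\in P}\big\{\log(d_j^{*2}+1/Y_j)+m_j^2\big\}+G .
\]
By Lemma~\ref{lem:poisson}, $D-f(\beta^*,\gamma^*,d^*)\to0$ in $L^1$. Hence $\overline D\le F^*+o_P(1)$ at the estimator.

\emph{Lower bound.} At the estimator, $H_{jj}\ge Y_jd_j^2$ for $j\in P$, and $H_{jj}\ge1$ for all $j$. By \eqref{eq:full} and \eqref{eq:diag}, every site satisfies
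\begin{equation}\label{eq:lower}
D\ge\sum_{j\in P}\log d_j+\frac12\|m\|^2+\frac12\sum_{j\notin P}\phi(\log s_j)+G .
\end{equation}
For each $j$, w.h.p.\ a fixed positive proportion of the sites are good, have $j\in V$, and have $|Z_j|$ so large that $|\zeta_j(\beta)|\ge2$ for all $\|\beta\|\le K$. At these sites $|m_j|\ge1/d_j$, by \eqref{eq:good2}. With $d_{\min}=\min_jd_j$, this gives
\[
\overline D\ge c\,d_{\min}^{-2}-p\max\{0,-\log d_{\min}\}.
\]
In view of the upper bound, $d_{\min}$ exceeds a positive constant w.h.p.

At a good site, \eqref{eq:good1} gives $A_j\ge N\exp(-c-K\|m\|)\to\infty$. Also, the minimum over $\xi_j$ of the $j$-th term in the second sum of $G$ is $-\log(1-\pi_j+\pi_je^{-A_j})$. Define
\[
Q=\frac12\sum_{j\notin V}\{m_j^2+\phi(\log s_j)\}\ \text{ at good sites},\qquad Q=\frac12\|m\|^2\ \text{ at the others}.
\]
Then \eqref{eq:good2} and \eqref{eq:lower} yield $D\ge f(\widehat\beta,\widehat\gamma,d)+Q-\epsilon$. Here $\epsilon=o(1)(1+\|Z\|)$ at good sites and $\epsilon=c(1+\|Z\|^2)$ at the others, so $\overline\epsilon=o_P(1)$ by the Cauchy--Schwarz inequality. The uniform law of large numbers now gives
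\[
F(\widehat\beta,\widehat\gamma,d)+\overline Q\le F^*+o_P(1).
\]
Hence $(\widehat\beta,\widehat\gamma,d)\to(\beta^*,\gamma^*,d^*)$ and $\overline Q\to0$. In particular, $\Ch\to\diag(d^*)$. Using \eqref{eq:good2} again, we also get
\begin{equation}\label{eq:mcv}
\overline{\|m-m^\circ\|^2}\to0,\qquad\text{where }m_j^\circ=\One\{j\in V\}\,Z_j/d_j^* .
\end{equation}

\emph{Imputation.} At a good site, \eqref{eq:good1} gives $\Ch_j^\top m=d_jm_j+o(1)$ and $v_j=d_j^2s_j+o(1)$ for all $j$. Since $\overline Q\to0$, we have $m_j\to0$ and $s_j\to1$ for all $j\notin V$, outside a vanishing proportion of the sites. The claim on $\widetilde Y_j$ follows, because $\Esp(Y_j\mid x)=\pi_j^*N\exp(x_j^\top\beta^*+\sigma_{jj}^*/2)$.

\emph{Off-diagonal entries.} W.h.p.\ $\|\Ch\|<K$, so the derivatives of the ELBO with respect to $m$, $s_k$ and $C_{jk}$ vanish. Let $Y'_j=\One\{j\in\Ocal\}Y_j$ and $u_j=Y_j'-\One\{j\in\Ocal\}\xi_jA_j$. The three equations are
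\[
m=\Ch^\top u,\qquad \frac1{s_k}=1+\sum_{j\in\Ocal}\xi_jA_j\Ch_{jk}^2,\qquad
\overline{u_jm_k}=\Ch_{jk}\,\overline{(Y'_j-u_j)s_k}.
\]
The first one and \eqref{eq:mcv} give $\overline{\|u\|^2}=O_P(1)$ and
\[
\overline{u_jm_k}\to\frac{\Esp(m_j^\circ m_k^\circ)}{d_j^*}=\frac{\Pr(j,k\in V)\,\sigma^*_{jk}}{\sigma_{jj}^*\,d_k^*}.
\]
The second gives $s_k\le1$. By \eqref{eq:good1}, $s_k\to0$ at the good sites with $k\in V$. Together with $\overline Q\to0$, this shows that $\overline{(s_k-\One\{k\notin V\})^2}\to0$. Since $(Y_j'-\One\{j\in V\}\lambda_j)/N\to0$ in $L^2$, we obtain $N^{-1}\overline{(Y'_j-u_j)s_k}\to a_{jk}$ for $j\ne k$. The third equation then yields
\[
N\Ch_{jk}\to\frac{\Pr(j,k\in V)\,\sigma^*_{jk}}{\sigma_{jj}^*\,d_k^*\,a_{jk}} .
\]
Finally, $\widehat\sigma_{jk}=\Ch_{jk}d_k+\Ch_{kj}d_j+O_P(N^{-2})$, which proves \eqref{eq:rate}.
\end{proof}

\paragraph{Illustration.}
In the previous example, suppose that all sites and years share the latent variance $\sigma^2$ and the mean count $\Lambda$ given presence. Then \eqref{eq:rate} says that the covariances are multiplied, to first order, by $2\rho/\{(1-\rho)\sigma^2\Lambda\}$. For $\rho=0.13$, $\sigma^2=1$ and $\Lambda=380$, this factor is below $10^{-3}$.

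\subsection{Missing data without zero inflation}

Missing years produce a similar effect on their own. Consider the PLN-PCA model, where $\pi_j=\xi_j=1$ both in the data and in the fit. Then $V=\Ocal$, and singletons need not be possible.

\begin{proposition}[The visit patterns impose conditional independences]\label{prop:lattice}
In the PLN-PCA model, assume that $q=r=p$ and that $[p]$ is possible. W.h.p., $\Ct$ is nonsingular, and a vector $Z'\sim\Ncal(0,\Ct\Ct^\top)$ has the following property: $Z'_T$ and $Z'_{T'}$ are independent given $Z'_{T\cap T'}$, for all $T,T'$ in the lattice generated by the possible sets under union and intersection.
\end{proposition}

\citet{AP} proposed these restrictions as a modeling assumption that makes the Gaussian likelihood with missing data factorize. Here the variational fit imposes them whether or not they are true.

\begin{proof}
Now $G=\sum_{j\in\Ocal\setminus P}A_j$. At the trial point of Proposition~\ref{prop:sparse} it still has bounded expectation, because $v_j\le K^2$ and $\lambda_je^{-\lambda_j}\le1$. The proofs of Proposition~\ref{prop:sparse}(i)--(ii) and of \eqref{eq:tight} are otherwise unchanged. In particular, $\Ct$ is nonsingular w.h.p.

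Let $\mathcal K(T)$ be the set of nonzero columns of $\Ct_T$. Then $|\mathcal K(T)|\ge|T|$ for every $T$, and we call $T$ tight in case of equality. Possible sets are tight by \eqref{eq:tight}. For tight $T$ and $T'$,
\[
|T\cup T'|+|T\cap T'|\le|\mathcal K(T\cup T')|+|\mathcal K(T\cap T')|\le|\mathcal K(T)|+|\mathcal K(T')|=|T|+|T'| .
\]
Equality holds throughout, so $T\cup T'$ and $T\cap T'$ are tight and $\mathcal K(T\cap T')=\mathcal K(T)\cap\mathcal K(T')$. Write $Z'=\Ct W'$ with $W'$ standard Gaussian. For tight $T$, the vectors $Z'_T$ and $W'_{\mathcal K(T)}$ determine each other. The claim follows from the independence of the coordinates of $W'$.
\end{proof}

\section{Inference with unrestricted variational variances}\label{sec:full}

We return to Model~\ref{mod}, and let the matrix $S$ of each site be any positive definite matrix. The variational distribution is still Gaussian in $W$, and it still makes $W$ and the $U_j$ independent.

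\begin{proposition}[Consistency]\label{prop:full}
Let $q\ge r$ be fixed, or let $q$ be chosen by BIC. If $n,N\to\infty$ with $\log N=o(n)$, then $(\widehat\beta,\widehat\gamma,\widehat\Sigma)\to(\beta^*,\gamma^*,\Sigma^*)$ in probability.
\end{proposition}

Appendix~\ref{app:full} contains the proof. It shows that the ELBO is asymptotically tight at the true parameter, so that $\widehat\theta$ nearly maximizes the likelihood. No genericity or exchangeability is needed. The price is $q(q+1)/2$ variance parameters per site instead of $q$.

\section{Discussion}\label{sec:disc}

With large counts, a diagonal variational variance charges $\frac12\log N$ for each axis that loads on an active year of a site. When the covariance of the active years is nonsingular, modeling their correlations earns only a bounded reward, so the fit gives them up. Exact low rank can offset the charge, and \eqref{eq:threshold} says when it does. Because a collapsed fit gets the distribution of each year right, marginal diagnostics will not reveal the problem. A direct check is to refit with unrestricted matrices $S$ and compare the correlations.

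Our results have limits. They concern global maximizers, whereas a numerical optimizer may stop at a local one. They are asymptotic: we do not bound how large $n$ and $N$ must be, and we have run no simulations. The proof of Proposition~\ref{prop:phase}(b) uses sites that are active every year, which may be very rare, and it leaves out the case of equality in \eqref{eq:threshold}. With one free effect per site, we have established only Propositions~\ref{prop:sparse}(i) and~\ref{prop:incons}. For these reasons, our illustrations are not a reanalysis of the data of \citet{Bricout}, whose fit includes site effects and selects $q=16$. The results also do not apply to approximations that are diagonal in $Z$ rather than in $W$.

Two questions remain open: the form of the limit with site effects, and the form of the sparsest loadings when \eqref{eq:threshold} holds but $q$ is capped strictly between $r$ and $p$.

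\appendix

\section{Moments of the counts}\label{app:poisson}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
The variables $N/\lambda_j$ have a fixed distribution with finite moments of all orders, and $\Pr(P\ne V)\le\sum_j\Esp e^{-\lambda_j}\to0$. For $Y\sim\mathcal P(\lambda)$,
\begin{equation}\label{eq:mom}
\Esp\frac{(Y-\lambda)^4}{\lambda^2}=3+\frac1\lambda,\qquad
\Esp\Big[\frac{\lambda^2}{Y^2};\,Y>0\Big]\le\Esp\frac{6\lambda^2}{(Y+1)(Y+2)}\le6 .
\end{equation}
For $u>0$, both $\log^2u$ and $\phi(\log u)$ are at most $(u-1)^2/u$. Hence, when $Y>0$,
\[
\log^2\frac Y\lambda\le\frac1\lambda\cdot\frac{(Y-\lambda)^2}{\lambda}\cdot\frac\lambda Y ,
\]
and the second claim follows from \eqref{eq:mom} and the Cauchy--Schwarz inequality. For the last claim, $0\le A_j-\lambda_j\le c\lambda_j/Y_j$, so that
\[
Y_j\phi(t_j)\le\frac{(A_j-Y_j)^2}{A_j}\le\frac{2(Y_j-\lambda_j)^2}{\lambda_j}+\frac{2c^2\lambda_j}{Y_j^2}.
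\]
By \eqref{eq:mom}, the right-hand side is bounded in $L^2$ on $\{j\in P\}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:full}}\label{app:full}

Let $p_\theta$ be the likelihood of a site given $(x,\Ocal)$. Let $\Gamma\ge0$ be the difference between $\log p_{\theta^*}(Y^O)$ and the largest value of $J$ at $\theta^*=(\beta^*,\gamma^*,C^*)$. We first prove that $\Esp\Gamma\to0$.

\paragraph{A bound on the gap.}
For $z\in\mathbb R^r$, put $\lambda_j(z)=N\exp(x_j^\top\beta^*+C_j^{*\top}z)$, $e_j(z)=\log(\lambda_j(z)/Y_j)$ for $j\in P$, and
\[
g(z)=\frac12\|z\|^2+\sum_{j\in P}Y_j\phi(e_j(z)),\qquad
b(z)=\prod_{j\in\Ocal\setminus P}\Big(1+\frac{\pi_j^*}{1-\pi_j^*}e^{-\lambda_j(z)}\Big)\in[1,c].
\]
Evaluate \eqref{eq:full} at $m=z$, $S=H^{-1}$ and $\xi_j=0$ outside $P$, so that $v_j\le1/Y_j$ on $P$. Comparing with the integral that defines $p_{\theta^*}(Y^O)$ gives, for every $z$,
\begin{equation}\label{eq:gap}
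\Gamma\le\log\mathcal I+\frac12\|z\|^2+\sum_{j\in P}Y_j\phi\big(e_j(z)+v_j/2\big),\qquad
\mathcal I=\frac{(\det H)^{1/2}}{(2\pi)^{r/2}}\int e^{-g}\,b .
\end{equation}

We claim that $\mathcal I\le c$. Expanding in principal minors, $\det H=\sum_{T\subset P}\det(\Sigma^*_{TT})\prod_{j\in T}Y_j$. Let $T$ index the largest term. Drop from $g$ the terms with $j\notin T$, and bound the density of $\Ncal(0,\Sigma^*_{TT})$ by its maximum. Since $\int e^{-y\phi(t)}dt=e^yy^{-y}(y-1)!\le cy^{-1/2}$ for integers $y\ge1$, we get
\[
\int e^{-g}\le c\Big\{\det(\Sigma^*_{TT})\prod_{j\in T}Y_j\Big\}^{-1/2}\le c\,2^{p/2}(\det H)^{-1/2},
\]
as claimed. Taking $z=W$ in \eqref{eq:gap} and using Lemma~\ref{lem:poisson}, we see that $\Gamma$ is bounded in $L^2$.

\paragraph{The gap vanishes.}
Lemma~\ref{lem:poisson} with $v_j=0$ gives $g(W)=O_P(1)$. To prove that $\Gamma\to0$ in probability, it is thus enough to prove that $\Gamma\to0$ along any sequence of data for which $\min g$ is bounded and $Y_j\ge\sqrt N$ on $P$.

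Let $z_0$ minimize the convex function $g$. Along such a sequence, $z_0$ is bounded and $e_j(z_0)\to0$. As $Y_jv_j\le1$ and $\phi'(0)=0$, the bound \eqref{eq:gap} at $z_0$ reads $\Gamma\le\log\mathcal I+g(z_0)+o(1)$. Consider $g_0(u)=g(z_0+H^{-1/2}u)-g(z_0)$. Its value and gradient vanish at $0$, and its Hessian is
\[
H^{-1/2}\Big(I_r+\sum_{j\in P}Y_j\exp\{e_j(z_0+H^{-1/2}u)\}\,C_j^*C_j^{*\top}\Big)H^{-1/2}.
\]
Since $|C_j^{*\top}H^{-1/2}u|\le\|u\|/\sqrt{Y_j}$, this Hessian tends to $I_r$ locally uniformly. So $g_0(u)\to\|u\|^2/2$ locally uniformly and, by convexity, eventually $g_0(u)\ge\|u\|/4$ for all $\|u\|\ge1$. Also $b(z_0+H^{-1/2}u)\to1$, because $H\succeq I_r$. Dominated convergence gives $\log\mathcal I=-g(z_0)+o(1)$. Thus $\Gamma\to0$ in probability, and $\Esp\Gamma\to0$ by the $L^2$ bound.

The ELBO never exceeds the log-likelihood, $\theta^*$ padded with zero columns is a candidate, and the BIC penalty is $o(n)$. Therefore
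\begin{equation}\label{eq:mle}
\overline{\log(p_{\widehat\theta}/p_{\theta^*})}\ge-\overline\Gamma-o(1)=-o_P(1).
\end{equation}

\paragraph{Separation.}
Fix $\varepsilon>0$. Let $\Theta^\varepsilon$ be the compact set of those $\theta\in\Theta_p$ for which $(\beta,\gamma,CC^\top)$ lies at distance at least $\varepsilon$ from $(\beta^*,\gamma^*,\Sigma^*)$. We claim that, for some $\eta>0$ and all large $N$,
\begin{equation}\label{eq:hell}
\sup_{\theta\in\Theta^\varepsilon}\Esp\sqrt{p_\theta/p_{\theta^*}}\le1-2\eta .
\end{equation}
Otherwise, along some sequence $N\to\infty$, there are $\theta_N\to\theta\in\Theta^\varepsilon$ such that the total variation distance between the distributions of a site under $\theta_N$ and under $\theta^*$ tends to zero. Taking weak limits of $(x,\Ocal,Y^O/N)$, we find that
\[
\big(x,\ \Ocal,\ (U_j\exp(x_j^\top\beta+Z_j))_{j\in\Ocal}\big)
\]
has the same distribution under $\theta$ and under $\theta^*$. Given $(x,\Ocal)$, the distribution of its zeros determines $x_j^\top\gamma$ for $j\in\Ocal$. That of the logarithms of its nonzero entries determines $x_j^\top\beta$ and $\sigma_{jk}$ for $j,k\in\Ocal$. By [A1] and [A2], this contradicts $\theta\in\Theta^\varepsilon$.

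\paragraph{Conclusion.}
The derivative of the Poisson probability of $y$ with respect to the log-intensity is at most $y+1$ in absolute value. Hence $\theta\mapsto p_\theta(y)$ is Lipschitz on $\Theta_p$ with constant $c(1+\|y\|_1)$, uniformly in $N$. Let $M=n^2N$ and $\delta_n=n^{-2}(M+1)^{-p}$. By Markov's inequality, and because at most $(M+1)^p$ count vectors have $\|y\|_1\le M$, w.h.p.\ every site satisfies $\|Y^O\|_1\le M$ and $p_{\theta^*}(Y^O)\ge\delta_n$.

Take a net of $\Theta^\varepsilon$ with mesh $\eta^2\delta_n/\{c(1+M)\}$. It can be chosen with $\exp\{O(\log(nN))\}=e^{o(n)}$ points. On the event above, each $\theta\in\Theta^\varepsilon$ has a net point $\theta'$ such that $p_\theta/p_{\theta^*}\le p_{\theta'}/p_{\theta^*}+\eta^2$ at every site. By \eqref{eq:hell}, $\Esp(p_{\theta'}/p_{\theta^*}+\eta^2)^{1/2}\le1-\eta$. The product of these square roots over the $n$ sites thus exceeds $e^{-n\eta/2}$ with probability at most $e^{-n\eta/2}$. A union bound over the net gives, w.h.p.,
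\[
\sup_{\theta\in\Theta^\varepsilon}\overline{\log(p_\theta/p_{\theta^*})}\le-\eta .
\]
Together with \eqref{eq:mle}, this shows that $\widehat\theta\notin\Theta^\varepsilon$ w.h.p. \qed

\end{document}
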